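# Nearly minimax subgroup membership prediction by convex programming, for every convex class of threshold boundaries

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** When a treatment effect jumps across the boundary of a subgroup, that boundary can be estimated much faster than an ordinary regression function. For general boundary classes, the estimators known to achieve this speed minimize discontinuous criteria and have no computational guarantee. We remove this obstacle for subgroups of the form $\{Q\le f(\boldsymbol V)\}$, where $f$ belongs to a convex class and the covariate $Q$ has a bounded conditional density that stays away from zero on an interval containing the boundary. Given bounds on this density and on the signal strength, our method solves $O(n^3)$ convex programs over the class. For every convex class, its membership error is at most $O(\log^2 n)$ times the minimax risk over distributions of $\boldsymbol V$, plus $O(1/n)$. The comparison holds even against procedures that observe the true memberships. This gives nearly optimal polynomial-time methods for change planes of growing dimension and for additive, kernel and convex boundaries. In designed experiments with separated effects and non-negligible groups, the result extends to covariate-specific partitions with unknown numbers of groups, provided that the lower level sets of each effect have the threshold form.

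**KEY WORDS:** Change plane; Convex optimization; Fat-shattering dimension; Minimax rate; Subgroup identification.

## 1. Introduction

A trial showing that only some patients benefit raises a practical question: is the next patient one of them? Motivated by the panitumumab trial, Chen, Chen, Guo and Li (hereafter Chen et al.) sought a method that allows nonlinear subgroup boundaries, is efficient to compute, and predicts membership. They combine a neighborhood-based concave fusion penalty with a support vector machine. Their theory concerns the existence of a good local minimizer and the consistency of the classifier. It leaves open how accurate an efficiently computable prediction can be.

Three lines of work bear on this question. The first studies change planes (Li et al., 2021). With $r$ covariates, the optimal membership error is of order $r/n$ up to logarithms, or $s\log r/n$ for an $s$-sparse plane, and global minimizers of discontinuous criteria attain it (Mukherjee et al., 2021). The second studies nonparametric boundaries. Optimal rates follow from local polynomial searches for Hölder classes (Korostelev and Tsybakov, 1993) and from empirical risk minimization more generally (Mammen and Tsybakov, 1999; Massart and Nédélec, 2006). Lee and Wang (2023) treat regression with a nonparametric threshold. The third line gives polynomial-time algorithms for halfspaces under bounded label noise (Diakonikolas et al., 2020; Zhang et al., 2020). The closest precedent for our work is Zhang et al. (2020), who obtain nearly optimal rates for homogeneous, possibly sparse, halfspaces under isotropic log-concave designs.

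Each line leaves a gap. Exact change-plane fitting uses mixed integer optimization (Lee et al., 2021), while smoothing the criterion slows the rate and does not make it convex (Seo and Linton, 2007). Reductions to ordinary regression (Lewbel, 2000) give ordinary regression rates. Local searches do not exploit global structure such as additivity. The halfspace algorithms just cited rely on linear boundaries and on regularity of the whole design. Some design condition is unavoidable, since the distribution-free problem is cryptographically hard even for planes (Diakonikolas et al., 2022).

In this paper, we show that a density condition on one covariate suffices, for all convex boundary classes at once. Our procedure has three steps. It first chooses, for each subject, how close to the boundary that subject must be for the outcome to be used. It then estimates individual thresholds sequentially. Finally, it fits a boundary to these thresholds.

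Our main contributions are as follows. (a) Under Conditions (C1)–(C3) below, polynomially many convex programs attain the minimax rate within a squared logarithm, for every convex class. To our knowledge, no efficient reduction of this generality was known. (b) The error also adapts to the true boundary, giving the rate $s\log(rn)/n$ for sparse planes under a nondegenerate bounded design. (c) Under Conditions (C4)–(C5), the same guarantee holds for each coefficient in the model of Chen et al., with its own partition and an unknown number of groups.

Several ingredients are borrowed. Turning a regret bound for updates near the boundary into an error bound, and localizing in stages, follows Zhang et al. (2020). Simulating future observations is the random playout of Cesa-Bianchi and Shamir (2011) and Rakhlin et al. (2012), used with sparse multipliers by Syrgkanis et al. (2016). Our criterion is an $\ell_1$ version of the offset complexity of Liang et al. (2015). The main technical step is to show that suitable subject-specific neighborhoods always exist. They play the role that the change of density of Lewis (1978) and Talagrand (1990) plays for linear subspaces.

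Section 2 describes the model, Section 3 the method, and Section 4 its properties. Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2. Data and Model

We observe $n$ independent copies of $(Y,\boldsymbol X,\boldsymbol Z,\boldsymbol U)$ from the model of Chen et al.,

$$Y=\boldsymbol X^T\boldsymbol\beta^0+\boldsymbol Z^T\boldsymbol\alpha^0(\boldsymbol U)+\epsilon,\qquad \alpha_g^0(\boldsymbol U)=\sum_{m=1}^{M_g^0}\theta_{gm}^0I(\boldsymbol U\in\mathcal U_{gm}^0),\quad g=1,\dots,p.\tag{1}$$

Here $\boldsymbol U\in\mathbb R^r$, $\theta^0_{g1}<\dots<\theta^0_{gM_g^0}$, and each coefficient has its own unknown partition $\{\mathcal U^0_{gm}\}$.

The basic task is to recover one boundary. Write $\boldsymbol U=(Q,\boldsymbol V)$, where $Q$ is a scalar such as a biomarker, and let the subgroup be $A^0=\{Q\le f^0(\boldsymbol V)\}$. Suppose that each subject supplies a score $W$, computed from that subject's data. We impose the following conditions, with known constants $\underline\pi,\overline\pi,\delta$.

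**(C1)** Given $\boldsymbol V$, the variable $Q$ has a density that is at most $\overline\pi$ on $\mathbb R$ and at least $\underline\pi>0$ on $[0,1]$. We take $\overline\pi\ge1$.

**(C2)** $f^0$ belongs to a convex class $\mathcal F$ of real functions whose restriction to every finite set is closed, and $0\le f^0(\boldsymbol V)\le1$ almost surely.

**(C3)** $|W|\le1$, and for some $\delta\in(0,1]$, $E(W\mid\boldsymbol U)\ge\delta$ on $A^0$ and $E(W\mid\boldsymbol U)\le-\delta$ off $A^0$.

Condition (C1) is customary in threshold regression; compare Assumption ID of Lee and Wang (2023). The distribution of $\boldsymbol V$ may be discrete, collinear or heavy-tailed. Condition (C3) lets the mean score vary arbitrarily on each side, so it includes classification with Massart noise. Section 3.4 constructs such scores from (1).

The membership error of a set $A$ is $\mathcal R(A)=\mathrm{pr}(\boldsymbol U\in A\triangle A^0)$, for a new subject $\boldsymbol U$. Suprema and selections are assumed measurable throughout.

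**Example 1.** (Change plane) $\mathcal F$ consists of all affine functions on $\mathbb R^{r-1}$.

**Example 2.** (Additive boundary) $\mathcal F$ consists of the functions $\sum_jf_j(v_j)$ on $[0,1]^{r-1}$ with $\sum_j\|f_j^{(k)}\|_\infty\le1$, for a fixed integer $k\ge1$, derivatives being weak.

**Example 3.** (Kernel boundary) $\mathcal F=\{1/2+f:\|f\|\le R\}$, where $R\ge1$ and the norm is that of a reproducing kernel Hilbert space with kernel bounded by one.

**Example 4.** (Convex boundary) $\mathcal F$ consists of the convex functions on $[0,1]^{r-1}$ that are 1-Lipschitz for the $\ell_1$ norm.

## 3. Methodology

Set $\lambda=\delta\underline\pi/(128\overline\pi)$, and write $[f]$ for $f$ clipped to $[0,1]$. Take disjoint batches of sizes $2,4,\dots,2^{\lfloor\log_2n\rfloor-1}$. Starting from the constant $1/2$, each batch updates the current estimate $\widetilde f$.

Consider a batch of size $N$, and put $\widetilde\eta_i=\widetilde f(\boldsymbol V_i)$ and $\eta_i^0=f^0(\boldsymbol V_i)$. The feasible threshold vectors form the compact convex set

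$$\mathcal K=\{(f(\boldsymbol V_1),\dots,f(\boldsymbol V_N)):f\in\mathcal F\}\cap[0,1]^N.$$

We access $\mathcal F$ only through the convex program

$$\max_{f\in\mathcal F}\ \sum_{i=1}^Nc_if(\boldsymbol V_i)-\lambda\sum_{i=1}^N|f(\boldsymbol V_i)-z_i|\quad\text{subject to }0\le f(\boldsymbol V_i)\le1\text{ for all }i.\tag{2}$$

Let $\mathrm{Fit}(\boldsymbol c,\boldsymbol z)$ be a feasible function with objective within $1/N$ of the optimum, returned by a fixed solver.

### 3.1 *Subject-specific neighborhoods*

Let $\gamma_j=2^{-j}$ for $j=0,\dots,\log_2N$. Subject $i$ receives a probability vector $(b_{ij})_j$ over these bandwidths, which defines the kernel

$$\psi_i(x)=\sum_jb_{ij}\gamma_j^{-1}I(x\le\gamma_j),\qquad x\ge0.$$

Define simulated scores $\omega_i=\sigma_i\psi_i(D_i)$, where the $\sigma_i$ are uniform signs, the $D_i$ are uniform on $[0,1]$, and all are independent. For a compact convex set $\mathcal H\subset[-1,1]^N$, let

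$$\Psi(\boldsymbol b,\mathcal H)=E\max_{\boldsymbol h\in\mathcal H}\{\boldsymbol\omega^T\boldsymbol h-\lambda\|\boldsymbol h\|_1\}+\sum_{i,j}b_{ij}\gamma_j,\qquad\Psi^*(\mathcal H)=\min_{\boldsymbol b}\Psi(\boldsymbol b,\mathcal H).\tag{3}$$

The first term measures overfitting in narrow neighborhoods, and the second the bias of wide ones. The criterion is convex in $\boldsymbol b$.

We minimize $\Psi(\cdot,\mathcal K-\widetilde{\boldsymbol\eta})$ by $16N^3$ steps of projected stochastic subgradient descent with step size $1/(8N^2)$, and let $\boldsymbol b$ be the average iterate. Each step uses one call $\mathrm{Fit}(\boldsymbol\omega,\widetilde{\boldsymbol\eta})$. The batch's values of $Q_i$ and $W_i$ are not used here.

### 3.2 *Individual threshold estimation*

For $i=1,\dots,N$ in turn, let $\widehat\eta_i$ be the average of

$$\mathrm{Fit}\big((\zeta_1,\dots,\zeta_{i-1},0,\omega_{i+1},\dots,\omega_N),\widetilde{\boldsymbol\eta}\big)(\boldsymbol V_i)\tag{4}$$

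over $N^2$ fresh draws of $\boldsymbol\omega$. Then set

$$\zeta_i=W_i\,\psi_i(4\overline\pi|Q_i-\widehat\eta_i|).$$

Thus subjects already processed contribute their observed scores, weighted by proximity to their estimated thresholds. The others contribute simulated scores.

### 3.3 *Membership prediction via boundary recovery*

The updated estimate is the least absolute deviations fit $[\mathrm{Fit}(\boldsymbol0,\widehat{\boldsymbol\eta})]$. Denote the estimate after the last batch by $\widehat f$. The predicted subgroup is $\widehat A=\{Q\le\widehat f(\boldsymbol V)\}$. In total, (2) is solved at most $\sum_N(17N^3+1)\le3n^3$ times.

### 3.4 *Extension to unknown classes and numbers of groups*

Suppose we have a list of $K$ specifications $(Q,\boldsymbol V,\mathcal F)$, which may differ in the threshold covariate, its orientation, and the class. Take three disjoint parts of the sample, each of size $\lfloor n/3\rfloor$. On the first part, run the procedure for each specification, returning the empty set if (2) is infeasible. Among the resulting sets, the empty set and the whole space, choose the one maximizing $\sum_iW_iI(\boldsymbol U_i\in A)$ on the second part. We call it the *validated set*.

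For model (1), we assume the following, with known constants $B$, $\Delta\in(0,B]$ and $\pi_0>0$.

**(C4)** $E(\epsilon\mid\boldsymbol X,\boldsymbol Z,\boldsymbol U)=0$. The conditional mean $\boldsymbol\mu$ and invertible covariance $\boldsymbol\Sigma$ of $\boldsymbol Z$ given $(\boldsymbol X,\boldsymbol U)$ are known, as in a randomized trial. The modified outcome $\boldsymbol T=\boldsymbol\Sigma^{-1}(\boldsymbol Z-\boldsymbol\mu)Y$ satisfies $E(T_g^2\mid\boldsymbol U)\le B^2$.

**(C5)** Consecutive levels of each coefficient differ by at least $\Delta$, and every group has probability at least $\pi_0$. For each $g$ and $m<M_g^0$, we have $\{\alpha_g^0\le\theta^0_{gm}\}=\{Q\le f^0_{gm}(\boldsymbol V)\}$, where (C1)–(C2) hold for some listed specification, which may depend on $g$ and $m$.

Condition (C4) gives $E(\boldsymbol T\mid\boldsymbol U)=\boldsymbol\alpha^0(\boldsymbol U)$. Put $\Delta_0=\pi_0\Delta/16$, $L_0=\lceil2B/\Delta_0\rceil$ and $B_0=9B^2/\Delta_0$. Fix $g$. For $l=1,\dots,L_0$, let $y_l=-B+l\Delta_0$, and let $W^{(l)}$ be $(y_l-T_g)/B_0$ clipped to $[-1,1]$. Compute the validated set $\widehat A_l$ for this score with $\delta=\Delta_0/(4B_0)$, and define

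$$\widetilde\alpha_g(\boldsymbol u)=-B+\Delta_0\,\#\{l:\boldsymbol u\notin\widehat A_l\}.$$

Call a value of $\widetilde\alpha_g$ *frequent* if its relative frequency in the third part is at least $\pi_0/\{2(L_0+1)\}$. Link frequent values that differ by at most $\Delta/4$. The connected components, in increasing order, are the $\widehat M_g$ estimated groups. A new subject receives the label $\widehat m_g(\boldsymbol u)$ of the frequent value nearest to $\widetilde\alpha_g(\boldsymbol u)$.

## 4. Theoretical properties

We first give an error bound for a given design and boundary. We then bound it for every convex class, prove the corresponding lower bound, and treat sparse planes and multiple groups. Throughout, $n\ge12$. For a batch of size $N$, define

$$\Gamma_N=E\sup_{f\in\mathcal F}\Big\{N\,E\big|[f]-f^0\big|(\boldsymbol V)-2\sum_{i=1}^N\big|[f]-f^0\big|(\boldsymbol V_i)\Big\},\qquad\mathcal C_N=E\Psi^*(\mathcal K-\boldsymbol\eta^0)+\Gamma_N.$$

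Both terms of $\mathcal C_N$ are nonnegative, and $\mathcal C_N\le3N$.

**THEOREM 1:** *Under (C1)–(C3), with the maximum taken over the batch sizes,*

$$E\mathcal R(\widehat A)\le\frac{\overline\pi}{\lambda n}\Big(20+\max_N\mathcal C_N\Big).$$

**REMARK 1:** A common bandwidth would not make this bound sharp. Suppose $\mathcal H$ consists of the multiples, by numbers in $[-1/2,1/2]$, of the indicator of $\sqrt N$ subjects. A common bandwidth above $N^{-1/2}$ makes the second term of (3) at least $\sqrt N$. Any other makes the first term at least of order $\sqrt N$, by considering the event that exactly one of these subjects has $\omega_i\ne0$. Subject-specific bandwidths give $O(\log^2N)$, by Lemma 4 below.

A class *$t$-shatters* points $\boldsymbol v_1,\dots,\boldsymbol v_d$ if there are numbers $s_i$ such that, for every $\boldsymbol\sigma\in\{-1,1\}^d$, some member $f$ satisfies $\sigma_i\{f(\boldsymbol v_i)-s_i\}\ge t$ for all $i$. The fat-shattering dimension is the largest such $d$, possibly infinite. Let $d(t)$ be this dimension for $\{[f]:f\in\mathcal F\}$, and set

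$$\phi_n=\sup_{t>0}\min\{t,\ d(t)/n\}.$$

The next two theorems are our main result.

**THEOREM 2:** *Under (C1)–(C3),*

$$E\mathcal R(\widehat A)\le\frac{C\overline\pi}{\lambda^3}\inf_{L\ge1}\Big\{2^{-L}+\frac1n+\frac1n\sum_{j=1}^Lj\,d(2^{-j})\Big\}\le\frac{C'\overline\pi}{\lambda^3}\Big(\phi_n\log^2n+\frac1n\Big),$$

*where $L$ ranges over the integers and $C,C'$ are absolute constants.*

**THEOREM 3:** *Let $\mathcal F$ be a class as in (C2). Let $Q$ be independent of $\boldsymbol V$ and uniform on an interval of length at most 3 containing $[0,1]$. Every possibly randomized estimator $\check A$ based on the true memberships $\{\boldsymbol U_i,I(\boldsymbol U_i\in A^0)\}_{i\le n}$ satisfies*

$$\sup E\mathcal R(\check A)\ge\phi_n/24,$$

*where the supremum is over the distributions of $\boldsymbol V$ and the boundaries $f^0$ satisfying (C2).*

**REMARK 2:** Scores or outcomes with fixed within-group distributions can be simulated from the true memberships, so Theorem 3 also applies to them. Outcome noise and the restriction to polynomially many convex programs therefore cost at most a factor $O(\log^2n)$ together, apart from the $O(1/n)$ term. The theorems also show that membership can be predicted consistently, uniformly over (C1)–(C3), exactly when $d(t)<\infty$ for all $t>0$.

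**COROLLARY 1:** *Under (C1)–(C3), the procedure runs in time polynomial in $n$ and $r$ in Examples 1–4, given kernel evaluations in Example 3. Its expected membership errors are, respectively, at most constant multiples of*

$$\frac{r\log^2n}{n},\qquad\Big(\frac{r\log n}{n}\Big)^{k/(k+1)},\qquad\Big(\frac{R^2\log n}{n}\Big)^{1/3},\qquad\Big(\frac{\log n}{n}\Big)^{2/(r+1)}.$$

*The constants depend only on $\delta,\underline\pi,\overline\pi$, and also on $k$ in Example 2 and on $r$ in Example 4.*

Next, we allow $r$ to exceed $n$. Write $\overline{\boldsymbol V}=(1,\boldsymbol V^T)^T$ and $\mathcal F_R=\{1/2+\boldsymbol\vartheta^T\overline{\boldsymbol v}:\|\boldsymbol\vartheta\|_1\le R\}$.

**THEOREM 4:** *Suppose (C1) and (C3) hold with $f^0=1/2+\boldsymbol\vartheta^{0T}\overline{\boldsymbol v}$, where $\|\boldsymbol\vartheta^0\|_1\le1/2$ and $\boldsymbol\vartheta^0$ has at most $s\ge1$ nonzero entries. Suppose $\|\boldsymbol V\|_\infty\le1$ and $E|\boldsymbol w^T\overline{\boldsymbol V}|\ge\nu\|\boldsymbol w\|_2$ for all $\boldsymbol w$, where $\nu>0$. The validated set for the list $\mathcal F_{l/(2n)}$, $l=1,\dots,n$, is computed by polynomially many linear programs. Its expected membership error is at most $Cs\log(rn)/n$, where $C$ depends only on $\delta,\underline\pi,\overline\pi,\nu$.*

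Finally, we return to model (1). Let $\phi_{n,g}$ be the largest $\phi_n$ among the classes used in (C5) for coefficient $g$, with $\phi_{n,g}=0$ if $M_g^0=1$. Let $m_g^0(\boldsymbol U)$ be the true label of a new subject.

**THEOREM 5:** *Under (C4)–(C5), for each $g$,*

$$\mathrm{pr}(\widehat M_g\ne M_g^0)+\mathrm{pr}\{\widehat m_g(\boldsymbol U)\ne m_g^0(\boldsymbol U)\}\le C\Big\{\phi_{n,g}\log^2n+\frac{\log(K+2)}n\Big\},$$

*where $C$ depends only on $B,\Delta,\pi_0,\underline\pi,\overline\pi$. All $p$ partitions are obtained from at most $pKL_0n^3$ solutions of (2).*

## 5. Discussion

For threshold subgroups satisfying (C1)–(C3), nearly optimal membership prediction is tractable whenever the convex program (2) is. The boundary class can therefore be chosen on scientific grounds without designing a new nonconvex algorithm for it.

The result has limits. Optimality is in the worst case over the distribution of $\boldsymbol V$, and we do not know whether the logarithms can be removed. Condition (C5) does not cover every partition allowed by Chen et al. For example, it includes their multi-threshold model when the effects are monotone across thresholds, but not for arbitrary orderings. Effects that cross the boundary continuously violate (C3). Lastly, the constants and the $O(n^3)$ count have not been optimized, and we report no numerical study.

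## Supplementary Material

### A1. *Standard tools*

Write $d_{\mathcal H}(t)$ for the fat-shattering dimension of a class $\mathcal H$, viewing vectors as functions of their index.

**Covering numbers** (Mendelson and Vershynin, 2003, Theorem 1). There are absolute constants $C_0,c_0>0$ with the following property. For every class $\mathcal H$ bounded by one, every probability measure and every $t\in(0,1)$, the class has an $L_2$ net of radius $t$ whose log-cardinality is at most

$$C_0\,d_{\mathcal H}(c_0t)\log(2/t).\tag{5}$$

We may take $c_0=2^{-j_0}$ for an integer $j_0\ge1$.

**Contraction** (see Ledoux and Talagrand, 1991). For $a_i\ge0$ and any bounded function $F$ on a bounded set of vectors,

$$E\sup_{\boldsymbol h}\Big\{\sum_i\sigma_ia_i|h_i|+F(\boldsymbol h)\Big\}\le E\sup_{\boldsymbol h}\Big\{\sum_i\sigma_ia_ih_i+F(\boldsymbol h)\Big\}.\tag{6}$$

To verify this form, average over one sign and write the result as a supremum over pairs $(\boldsymbol h,\boldsymbol h')$. Use $|h_i|-|h_i'|\le|h_i-h_i'|$, and remove the absolute value by exchanging $\boldsymbol h$ and $\boldsymbol h'$. Repeat for each coordinate.

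### A2. *Proof of Theorem 1*

Put $\kappa=32\lambda=\delta\underline\pi/(4\overline\pi)\le1/4$.

**LEMMA 1:** *Conditionally on the earlier batches, on $\boldsymbol V_1,\dots,\boldsymbol V_N$ and on $\boldsymbol b$,*

$$\kappa E\|\widehat{\boldsymbol\eta}-\boldsymbol\eta^0\|_1\le\Psi(\boldsymbol b,\mathcal K-\widetilde{\boldsymbol\eta})+\lambda\|\widetilde{\boldsymbol\eta}-\boldsymbol\eta^0\|_1+2.$$

*Proof.* We first record two properties of $\zeta_i$, given the preceding steps and $\widehat\eta_i$. This conditioning does not change the law of $(Q_i,W_i)$ given $\boldsymbol V_i$.

For $x\ge0$, the set $\{\psi_i>x\}$ is empty or an interval $[0,y]$ with $y\le1$. By (C1), $\mathrm{pr}(4\overline\pi|Q_i-\widehat\eta_i|\le y)\le y/2$. Hence

$$\mathrm{pr}(|\zeta_i|>x)\le\mathrm{pr}(\omega_i>x)=\mathrm{pr}(\omega_i<-x),\qquad E|\zeta_i|\le1/2.\tag{7}$$

Next, let $u=|\widehat\eta_i-\eta_i^0|$. Since $\widehat\eta_i\in[0,1]$, the band $|Q_i-\widehat\eta_i|\le\gamma_j/(4\overline\pi)$ has probability between $\underline\pi\gamma_j/(4\overline\pi)$ and $\gamma_j/2$. If $u>\gamma_j/(4\overline\pi)$, the band lies on one side of $\eta_i^0$, and (C3) gives

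$$\gamma_j^{-1}E\{W_iI(Q_i\in\text{band})\}(\eta_i^0-\widehat\eta_i)\ge\kappa u.$$

Otherwise the left side is at least $-u/2\ge\kappa u-\gamma_j$. Averaging with weights $b_{ij}$,

$$E\{\zeta_i(\eta_i^0-\widehat\eta_i)\}\ge\kappa|\widehat\eta_i-\eta_i^0|-\sum_jb_{ij}\gamma_j.\tag{8}$$

Now define the convex function

$$G(\boldsymbol c)=\max_{\boldsymbol\eta\in\mathcal K}\{\boldsymbol c^T(\boldsymbol\eta-\boldsymbol\eta^0)-\lambda\|\boldsymbol\eta-\widetilde{\boldsymbol\eta}\|_1\}.$$

Let $G_i=EG(\zeta_1,\dots,\zeta_i,\omega_{i+1},\dots,\omega_N)$, with $\boldsymbol\omega$ independent of the algorithm's draws. Fix the steps before $i$. Let $\overline\eta_i$ be the expectation of (4), and put

$$\Phi(x)=E_{\boldsymbol\omega}G(\zeta_1,\dots,\zeta_{i-1},x,\omega_{i+1},\dots,\omega_N),\qquad H(x)=\Phi(x)-\Phi(0)-x(\overline\eta_i-\eta_i^0).$$

Using the fit in (4) as a candidate in the definition of $G$ shows that $H\ge-1/N$. The positive part $H_+$ is convex and vanishes at zero, so it is nondecreasing in $|x|$ on each half-line. By (7),

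$$EH(\zeta_i)\le EH_+(\zeta_i)\le EH_+(\omega_i)\le EH(\omega_i)+1/N.$$

Also $E\omega_i=0$ and $E|\widehat\eta_i-\overline\eta_i|\le1/N$. With the second part of (7), these facts give

$$G_i\le G_{i-1}-E\{\zeta_i(\eta_i^0-\widehat\eta_i)\}+2/N.$$

Sum over $i$ and apply (8). The lemma follows because $G_N\ge-\lambda\|\widetilde{\boldsymbol\eta}-\boldsymbol\eta^0\|_1$, by taking $\boldsymbol\eta=\boldsymbol\eta^0$, and $G_0+\sum b_{ij}\gamma_j=\Psi(\boldsymbol b,\mathcal K-\widetilde{\boldsymbol\eta})$, since $E\boldsymbol\omega=\boldsymbol0$. ∎

We next bound the optimization error in Section 3.1. The stochastic subgradient has entries $\sigma_i\gamma_j^{-1}I(D_i\le\gamma_j)h_i+\gamma_j$, where $\boldsymbol h$ is the fitted vector minus $\widetilde{\boldsymbol\eta}$. It satisfies the subgradient inequality up to $1/N$, and its expected squared norm is at most $4N\sum_j\gamma_j^{-1}\le8N^2$. The domain has squared diameter at most $2N$. Telescoping the squared distance to a minimizer, with step size $a=1/(8N^2)$, gives

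$$E\Psi(\boldsymbol b,\mathcal K-\widetilde{\boldsymbol\eta})-\Psi^*(\mathcal K-\widetilde{\boldsymbol\eta})\le\frac{2N}{2a\cdot16N^3}+\frac{8N^2a}{2}+\frac1N\le2.$$

Moreover, $\Psi^*(\mathcal K-\widetilde{\boldsymbol\eta})\le\Psi^*(\mathcal K-\boldsymbol\eta^0)+\lambda\|\widetilde{\boldsymbol\eta}-\boldsymbol\eta^0\|_1$, by the triangle inequality and $E\boldsymbol\omega=\boldsymbol0$.

Let $e_k$ be the expected $L_1$ error, under the law of $\boldsymbol V$, after the batch of size $N=2^k$. As $\widetilde f$ is independent of this batch, $E\|\widetilde{\boldsymbol\eta}-\boldsymbol\eta^0\|_1=Ne_{k-1}$. Lemma 1 therefore yields

$$\kappa E\|\widehat{\boldsymbol\eta}-\boldsymbol\eta^0\|_1\le E\Psi^*(\mathcal K-\boldsymbol\eta^0)+2\lambda Ne_{k-1}+4.$$

Because $f^0$ is feasible, the fit in Section 3.3 has total absolute error on the batch at most $2\|\widehat{\boldsymbol\eta}-\boldsymbol\eta^0\|_1+1/\lambda$. By the definition of $\Gamma_N$,

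$$Ne_k\le\Gamma_N+4E\|\widehat{\boldsymbol\eta}-\boldsymbol\eta^0\|_1+\frac2\lambda\le\frac{Ne_{k-1}}4+\frac{\mathcal C_N+20}{8\lambda}.$$

Since $e_0\le1$, induction gives $2^ke_k\le(20+\max_N\mathcal C_N)/(4\lambda)$. The last batch has size greater than $n/4$. By (C1), the membership error is at most $\overline\pi$ times the $L_1$ error. This proves Theorem 1. ∎

### A3. *Proof of Theorem 2*

The plan is to show that, at each bandwidth, few subjects can strongly influence their own fitted values. The first lemma replaces a fit by a more stable average. Smoothing of this kind is familiar from K-convexity estimates (Pisier, 1989), and the proof is a standard Shearer-type entropy argument.

**LEMMA 2:** *Let $\boldsymbol\xi$ have independent, finitely valued coordinates, and let $|F(\boldsymbol\xi)|\le1$. Let $S$ be independent of $\boldsymbol\xi$ and contain each index independently with probability $1/k$, for an integer $k\ge1$. For $0<a\le1$,*

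$$E\big|E(F\mid S,\boldsymbol\xi_S)-EF\big|\le\{2\log(2/a)/k\}^{1/2}(E|F|+2a).$$

*Proof.* Let $F'$ be $F_++a$ or $F_-+a$. Let $P$ be the law of $\boldsymbol\xi$, and let $P'$ have density $F'/EF'\le2/a$ with respect to $P$. Assign the indices independently and uniformly to classes $S_1,\dots,S_k$. Since $P$ is a product measure, the Kullback–Leibler divergences of the marginals satisfy

$$\sum_l\mathrm{KL}(P'_{S_l}\|P_{S_l})=\mathrm{KL}(P'\|P)-\mathrm{KL}(P'\|\otimes_lP'_{S_l})\le\log(2/a).$$

Each $S_l$ is distributed as $S$, and $P'_S$ has density $E(F'\mid\boldsymbol\xi_S)/EF'$. The inequalities of Pinsker and Jensen give

$$E|E(F'\mid S,\boldsymbol\xi_S)-EF'|\le\{2\log(2/a)/k\}^{1/2}EF'.$$

Add the bounds for the two choices of $F'$. ∎

**LEMMA 3:** *Let $\mathcal H\subset[-1,1]^N$ be compact and convex, and let $\boldsymbol h\in\mathcal H$ be a function of $(\sigma_i,D_i)_{i\le N}$. For $0<\gamma\le1$, put*

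$$\rho_i=E(\sigma_ih_i\mid D_i\le\gamma),\quad\tau_i=E(|h_i|\mid D_i\le\gamma),\quad\mathcal I=\{i:\rho_i\ge\max(\gamma,\lambda\tau_i/16)\}.$$

*Then $\gamma|\mathcal I|\le C\lambda^{-2}\log(2/\gamma)\,d_{\mathcal H}(c_0\gamma/4)$ for an absolute constant $C$.*

*Proof.* Let $\xi_i=\sigma_iI(D_i\le\gamma)$. Replacing $\boldsymbol h$ by $E(\boldsymbol h\mid\boldsymbol\xi)\in\mathcal H$ preserves $\rho_i$ and does not increase $\tau_i$. We may thus assume that $\boldsymbol h$ depends only on $\boldsymbol\xi$.

Take $S$ as in Lemma 2, with $k=\lceil2592\lambda^{-2}\log(2/\gamma)\rceil$. By convexity, $\overline{\boldsymbol h}=E(\boldsymbol h\mid S,\boldsymbol\xi_S)$ lies in $\mathcal H$. Write $E(h_i\mid\xi_i=\pm1)=m_i\pm\rho_i$. For $i\in\mathcal I$, we have $\tau_i+2\gamma\le18\rho_i/\lambda$. Apply Lemma 2 with $a=\gamma$ to the other coordinates, given $i\in S$ and $\xi_i=\pm1$. Averaging over the sign gives

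$$E\big(|\overline h_i-m_i-\sigma_i\rho_i|\ \big|\ i\in S,\ \xi_i\ne0\big)\le\frac\lambda{36}(\tau_i+2\gamma)\le\frac{\rho_i}2.$$

For $\boldsymbol w\in\mathcal H$ and $i\in\mathcal I$, let $x_i(\boldsymbol w)$ be $(w_i-m_i)/\rho_i$ clipped to $[-1,1]$. Let $\mathcal A=\{i\in\mathcal I\cap S:\xi_i\ne0\}$. Clipping is 1-Lipschitz, so the last display implies

$$E\sup_{\boldsymbol w\in\mathcal H}\sum_{i\in\mathcal A}\sigma_ix_i(\boldsymbol w)\ge E\sum_{i\in\mathcal A}\sigma_ix_i(\overline{\boldsymbol h})\ge E|\mathcal A|/2.\tag{9}$$

If the vectors $(x_i(\boldsymbol w))_{i\in\mathcal A}$ $t$-shatter some indices, then $\mathcal H$ $t\gamma$-shatters them, because $\rho_i\ge\gamma$. By (5), these vectors have a net of radius $1/4$, for the uniform measure on $\mathcal A$, with log-cardinality at most $H_0=C_0\,d_{\mathcal H}(c_0\gamma/4)\log8$.

Given $\mathcal A$, the signs are independent and uniform. The maximal inequality for finitely many Rademacher sums bounds the left side of (9) by $E|\mathcal A|/4+(2H_0E|\mathcal A|)^{1/2}$. Hence $\gamma|\mathcal I|/k=E|\mathcal A|\le32H_0$. ∎

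**LEMMA 4:** *For every compact convex $\mathcal H\subset[-1,1]^N$ and every integer $L\ge1$,*

$$\Psi^*(\mathcal H)\le C\Big\{1+N2^{-L}+\lambda^{-2}\sum_{j=0}^L(j+1)\,d_{\mathcal H}(c_02^{-j-2})\Big\},$$

*where $C$ is an absolute constant.*

*Proof.* *Step 1: optimality conditions.* Define

$$\Lambda(\boldsymbol w)=\max_{\boldsymbol h\in\mathcal H}\{\boldsymbol w^T\boldsymbol h-\lambda\|\boldsymbol h\|_1-\|\boldsymbol h\|_2^2/N\}.$$

The maximizer is unique, so the convex function $\Lambda$ is differentiable, with the maximizer as its gradient. Let $\boldsymbol b$ minimize $E\Lambda(\boldsymbol\omega)+\sum b_{ij}\gamma_j$; the expectation is a finite sum. Write $\Psi=\Psi(\boldsymbol b,\mathcal H)$ and $\boldsymbol h=\nabla\Lambda(\boldsymbol\omega)$. Let $\rho_{ij},\tau_{ij},\mathcal I_j$ be the quantities in Lemma 3 for $\gamma=\gamma_j$.

The partial derivative of the objective in $b_{ij}$ is $\rho_{ij}+\gamma_j$. Therefore

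$$b_{ij}>0\quad\Longrightarrow\quad\rho_{ij}+\gamma_j=v_i:=\min_l(\rho_{il}+\gamma_l).\tag{10}$$

We have $E\boldsymbol\omega^T\boldsymbol h=\sum b_{ij}\rho_{ij}$, and the quadratic term changes the maximum by at most one. Thus

$$\Psi\le1+\sum_iv_i-\lambda E\|\boldsymbol h\|_1.\tag{11}$$

*Step 2: weighted size of the fit.* Put $a_i=\psi_i(D_i)$, so that $Ea_i=1$, and let $\overline\tau_i=E(a_i|h_i|)=\sum_jb_{ij}\tau_{ij}$. Symmetrization and (6) give

$$E\sup_{\boldsymbol w\in\mathcal H}\Big\{\sum_i(a_i-1)|w_i|-2\lambda\|\boldsymbol w\|_1\Big\}\le2E\sup_{\boldsymbol w\in\mathcal H}\Big\{\sum_i\sigma_ia_i|w_i|-\lambda\|\boldsymbol w\|_1\Big\}\le2\Psi.$$

Taking $\boldsymbol w=\boldsymbol h$ on the left,

$$\sum_i\overline\tau_i\le3E\|\boldsymbol h\|_1+2\Psi.\tag{12}$$

*Step 3: comparison of bandwidths.* With the other coordinates fixed, write $h_i=\varphi(\omega_i)$. Convexity of $\Lambda$ makes $\varphi$ nondecreasing, so $\rho_{ij}\ge0$. Moreover,

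$$M_i:=\max\{|\varphi(a_i)|,|\varphi(-a_i)|\}=\max\{\varphi(a_i),-\varphi(-a_i)\}$$

is nondecreasing in $a_i$, and hence nonincreasing in $D_i$. Averaging over $\sigma_i$ shows that $\tau_{ij}$ lies between $\frac12E(M_i\mid D_i\le\gamma_j)$ and $E(M_i\mid D_i\le\gamma_j)$. Consequently $\tau_{ij}\le2\tau_{il}$ for $l\ge j$. The same holds for $l=j-1$, because $\{D_i\le\gamma_j\}$ is a subset of $\{D_i\le\gamma_{j-1}\}$ with half its probability. So

$$\tau_{ij}\le2\tau_{il}\qquad(l\ge j-1).\tag{13}$$

*Step 4: summation.* Let $t=\max(2^{-L},1/N)$, and consider $i$ with $v_i>4t$. Since $v_i\le\rho_{i0}+1\le2$, there is an available bandwidth with $v_i/4<\gamma_j\le v_i/2$, and its index satisfies $j\le L$. For this $j$,

$$\rho_{ij}\ge v_i-\gamma_j\ge v_i/2\ge\gamma_j.$$

If $b_{il}>0$, then (10) gives $\gamma_l\le v_i<4\gamma_j$, so $l\ge j-1$. By (13), $\tau_{ij}\le2\overline\tau_i$.

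There are now two possibilities. If $i\in\mathcal I_j$, we use $v_i<4\gamma_j$. Otherwise $v_i\le2\rho_{ij}<\lambda\tau_{ij}/8\le\lambda\overline\tau_i/4$. Summing over all subjects, with $j$ ranging over the available bandwidths,

$$\sum_iv_i\le4Nt+4\sum_{j\le L}\gamma_j|\mathcal I_j|+\frac\lambda4\sum_i\overline\tau_i.$$

Insert this and (12) into (11). The coefficient of $E\|\boldsymbol h\|_1$ is negative, so

$$(1-\lambda/2)\Psi\le1+4Nt+4\sum_{j\le L}\gamma_j|\mathcal I_j|.$$

Lemma 3 completes the proof. ∎

It remains to bound $\Gamma_N$. Write $u_i=|[f]-f^0|(\boldsymbol V_i)\in[0,1]$, and let $u_i'$ be its analogue for an independent sample. Since $u_i'-2u_i=\frac32(u_i'-u_i)-\frac12(u_i'+u_i)$, symmetrization gives

$$\Gamma_N\le3E\sup_f\sum_i(\sigma_i-1/3)u_i.$$

For fixed $\boldsymbol u\in[0,1]^N$,

$$E\exp\Big\{\frac23\sum_i(\sigma_i-1/3)u_i\Big\}\le\exp\Big\{\frac29\sum_i(u_i^2-u_i)\Big\}\le1.$$

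The expected maximum over a finite set is therefore at most $3/2$ times its log-cardinality. Taking an empirical net of the clipped class with radius $2^{-L}$ and using (5),

$$\Gamma_N\le4N2^{-L}+C(L+1)\,d(c_02^{-L}).$$

Combine this with Lemma 4 and $d_{\mathcal K-\boldsymbol\eta^0}\le d$. Shifting the summation index by $j_0+2$ gives

$$\mathcal C_N\le C\lambda^{-2}\Big\{1+N2^{-L}+\sum_{j=1}^Lj\,d(2^{-j})\Big\}$$

for $L\ge j_0+3$. For smaller $L$, the same bound follows from $\mathcal C_N\le3N$. Theorem 1 now gives the first inequality of Theorem 2.

For the second, let $\phi=\max(\phi_n,1/n)$ and take the largest $L$ with $2^{-L}>\phi$. If $\phi<1/2$, then $1\le L\le\log_2n$, $2^{-L}\le2\phi$, and $d(2^{-j})\le n\phi_n$ for $j\le L$, which gives the bound. Since $d(t)=0$ for $t>1/2$, the only remaining case is $\phi_n=1/2$. There the middle expression may be infinite, so the second inequality is to be read as a bound on $E\mathcal R(\widehat A)$ alone, and it holds because $\mathcal R\le1$. ∎

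### A4. *Proof of Theorem 3*

Let the clipped class $t$-shatter $\boldsymbol v_1,\dots,\boldsymbol v_d$ at levels $\boldsymbol s$. Then $s_i\pm t\in[0,1]$, and $\mathcal F$ also $t$-shatters these points. For every $\boldsymbol w$,

$$\sup_{f\in\mathcal F}\sum_iw_i\{f(\boldsymbol v_i)-s_i\}\ge t\|\boldsymbol w\|_1.$$

The restriction of $\mathcal F$ is closed and convex, so it contains $\boldsymbol s+[-t,t]^d$. Put $u=\min\{t,d/(4n)\}$, and choose $f_{\boldsymbol\sigma}\in\mathcal F$ with $f_{\boldsymbol\sigma}(\boldsymbol v_i)=s_i+\sigma_iu$. Let $\boldsymbol V$ be uniform on the $d$ points, so that each $f_{\boldsymbol\sigma}$ satisfies (C2).

We use Assouad's argument. Let $\ell\in[1,3]$ be the length of the support of $Q$. Flipping $\sigma_i$ reverses the membership on a region of probability $2u/(\ell d)$, and these $d$ regions are disjoint. The two sample distributions are within total variation $2nu/(\ell d)\le1/2$. Under the uniform prior on $\boldsymbol\sigma$, the expected error on each region is thus at least a quarter of its probability. The total is at least $u/(2\ell)\ge\min(t,d/n)/24$. Take the supremum over $t$ and finite $d\le d(t)$. ∎

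### A5. *Proof of Corollary 1*

A set shattered by the clipped class is shattered by $\mathcal F$. Suppose every member of $\mathcal F$ is within uniform distance less than $t$ of a $D$-dimensional linear space. Then $d(t)\le D$. Otherwise, choose $\boldsymbol w\ne\boldsymbol0$ orthogonal to that space on a shattered set. The functions realizing the signs of $\boldsymbol w$ and $-\boldsymbol w$ have a difference whose inner product with $\boldsymbol w$ is both at least and less than $2t\|\boldsymbol w\|_1$.

This gives $d(t)\le r$ in Example 1. With piecewise Taylor polynomials, it gives $d(t)\le C_kr\,t^{-1/k}$ in Example 2. In Example 3, shattering $d$ points implies $td\le E\sup_f\sum_i\sigma_if(\boldsymbol v_i)\le R\sqrt d$, so $d(t)\le R^2/t^2$. In Example 4, bounded Lipschitz convex functions have uniform metric entropy $O(t^{-(r-1)/2})$ (Bronshtein, 1976). A shattered set yields $2^d$ functions at mutual distance at least $2t$, so $d(t)\le C_rt^{-(r-1)/2}$.

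For Example 1, take $2^{-L}$ of order $1/n$ in Theorem 2. When $d(t)\le At^{-a}$ with $A\ge1$ and $a>0$, take $2^{-L}$ of order $(A\log n/n)^{1/(1+a)}$; the claim is trivial if this exceeds $1/2$. Example 4 has $r\ge2$, so $a>0$ there.

Program (2) is a linear program in Example 1. It is also one in Example 4, in the values and subgradients at the sample points. In Example 3, the representer theorem makes it a strictly feasible second-order cone program.

In Example 2, replace each $f_j^{(k)}$ by its averages on a grid of mesh $a=1/(8N^3)$, keeping the lower derivatives at zero unchanged. This preserves the class and moves $f$ by at most $2a$. Shrinking toward $1/2$ restores feasibility and moves the fitted values by at most $2a$ more. All calls have $|c_i|\le N$, so the objective changes by at most $4a(N^2+N)\le1/N$. Optimization over these splines is a linear program of polynomial size. ∎

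### A6. *Proofs of Theorems 4 and 5*

We use the following standard hold-out bound.

**LEMMA 5:** *Suppose (C3) holds for an arbitrary set $A^0$. Let $\widehat A$ maximize $\sum_{i\le n'}W_iI(\boldsymbol U_i\in A)$ among $K'$ fixed sets. Then*

$$E\mathcal R(\widehat A)\le\frac2\delta\min_A\mathcal R(A)+\frac{4\log K'}{\delta^2n'}.$$

*Proof.* Let $F_i(A)=W_i\{I(\boldsymbol U_i\in A^0)-I(\boldsymbol U_i\in A)\}$ and $e(A)=EF_i(A)$. Then $\delta\mathcal R(A)\le e(A)\le\mathcal R(A)$ and $EF_i(A)^2\le e(A)/\delta$. Since $\exp(-x)\le1-x+x^2$ for $|x|\le1$, we get $E\exp\{-\delta F_i(A)/2\}\le\exp\{-\delta e(A)/4\}$. Hence

$$E\max_A\Big\{\frac{n'\delta}4e(A)-\frac\delta2\sum_iF_i(A)\Big\}\le\log K'.$$

The result follows because $\widehat A$ minimizes $\sum_iF_i(A)$. ∎

*Proof of Theorem 4.* First take $R=\|\boldsymbol\vartheta^0\|_1$. Every difference $\boldsymbol w=\boldsymbol\vartheta-\boldsymbol\vartheta^0$ with $\|\boldsymbol\vartheta\|_1\le R$ has at least half of its $\ell_1$ norm on the support of $\boldsymbol\vartheta^0$. Thus

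$$\|\boldsymbol w\|_1\le1,\qquad\|\boldsymbol w\|_1\le2\sqrt s\|\boldsymbol w\|_2\le\Xi\,E|\boldsymbol w^T\overline{\boldsymbol V}|,\qquad\Xi=2\sqrt s/\nu\ge2.$$

Define

$$S_1=\sup_{\|\boldsymbol w\|_1\le1}\Big|\sum_i\big(|\boldsymbol w^T\overline{\boldsymbol V}_i|-E|\boldsymbol w^T\overline{\boldsymbol V}|\big)\Big|,\qquad S_2=\Big\|\sum_i\omega_i\overline{\boldsymbol V}_i\Big\|_\infty.$$

The expression maximized in (3) is at most $\|\boldsymbol w\|_1(S_2+\lambda S_1-\lambda N/\Xi)$. The one in $\Gamma_N$ is at most $\|\boldsymbol w\|_1(2S_1-N/\Xi)$. Giving all subjects one bandwidth $\gamma$, we obtain

$$\mathcal C_N\le N\gamma+3E\{S_1-N/(2\Xi)\}_++E\{S_2-\lambda N/(2\Xi)\}_+.$$

Let $D=C_1\lambda^{-2}\Xi^2\log(rn)$, for a large absolute constant $C_1$. If $N\le D$, then $\mathcal C_N\le3D$. Otherwise choose an available $\gamma\in[D/N,2D/N)$.

Symmetrization and contraction give $ES_1\le4\{2N\log(2r)\}^{1/2}\le N/(4\Xi)$. The bounded differences and Bernstein inequalities then give

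$$\mathrm{pr}\{S_1>N/(2\Xi)\}\le e^{-N/(8\Xi^2)},\qquad\mathrm{pr}\{S_2>\lambda N/(2\Xi)\}\le2r\,e^{-\lambda^2N\gamma/(12\Xi^2)}.$$

Both are at most $n^{-2}$. As $S_1\le N$ and $S_2\le N^2$, we have $\mathcal C_N\le3D+4$ in either case.

The list contains a radius between $\|\boldsymbol\vartheta^0\|_1$ and $\|\boldsymbol\vartheta^0\|_1+1/n$. Each member of that class is uniformly within $1/n$ of the class just considered. Since $E\|\boldsymbol\omega\|_1=N$, this increases $\mathcal C_N$ by at most 5. Apply Theorem 1 and then Lemma 5, conditionally on the first part of the sample. The proof of Theorem 1 needs only four observations, so it applies to that part. ∎

*Proof of Theorem 5.* Fix $g$. Condition (C4) implies $|\theta_{gm}^0|\le B$, and (C5) implies $M_g^0\le1/\pi_0$. Call $l$ *good* if $y_l$ is at distance at least $\Delta_0/2$ from every level. At most $M_g^0$ indices are not good.

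We have $|y_l|\le2B$ and $(|x|-B_0)_+\le x^2/(4B_0)$. Clipping $y_l-T_g$ to $[-B_0,B_0]$ therefore changes its conditional mean by at most $9B^2/(4B_0)=\Delta_0/4$. So for good $l$, the score $W^{(l)}$ satisfies (C3) for $A_l=\{\alpha_g^0\le y_l\}$, with $\delta=\Delta_0/(4B_0)$.

Each $A_l$ is empty, the whole space, or one of the sets in (C5). Let $\mathcal E$ be the union of $\widehat A_l\triangle A_l$ over good $l$. Theorem 2, whose proof also needs only four observations, together with Lemma 5 and $\phi_{\lfloor n/3\rfloor}\le4\phi_n$, gives

$$\mathrm{pr}(\boldsymbol U\in\mathcal E)\le C\{\phi_{n,g}\log^2n+\log(K+2)/n\}.\tag{14}$$

For $\boldsymbol u\notin\mathcal E$, only indices that are not good can be miscounted, so

$$|\widetilde\alpha_g(\boldsymbol u)-\alpha_g^0(\boldsymbol u)|\le(M_g^0+1)\Delta_0\le\Delta/8.$$

Consider the event that, in the third part of the sample, $\mathcal E$ has frequency below $\pi_0/\{4(L_0+1)\}$ and every true group has frequency at least $3\pi_0/4$. By the inequalities of Markov and Chebyshev, its complement has probability at most a constant times the right side of (14).

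On this event, every frequent value is attained outside $\mathcal E$, and hence lies within $\Delta/8$ of a level. Conversely, each group has frequency at least $\pi_0/2$ outside $\mathcal E$. Since $\widetilde\alpha_g$ takes at most $L_0+1$ values, each level has a frequent value within $\Delta/8$.

Values near the same level differ by at most $\Delta/4$, and values near different levels by at least $3\Delta/4$. Therefore $\widehat M_g=M_g^0$, and every $\boldsymbol u\notin\mathcal E$ is labeled correctly. The error bound follows from (14). Each of the $pKL_0$ runs solves (2) at most $3(n/3)^3$ times. ∎

## References

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal* **17,** 393–398.

Cesa-Bianchi, N. and Shamir, O. (2011). Efficient online learning via randomized rounding. *Advances in Neural Information Processing Systems* **24**.

Chen, L., Chen, X., Guo, X., and Li, Y. Subgroup identification and membership prediction. Manuscript submitted to *Biometrics*.

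Diakonikolas, I., Kane, D. M., Manurangsi, P., and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. *Advances in Neural Information Processing Systems* **35**.

Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. *Conference on Learning Theory*.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, S., Liao, Y., Seo, M. H., and Shin, Y. (2021). Factor-driven two-regime regression. *Annals of Statistics* **49,** 1656–1678.

Lee, Y. and Wang, Y. (2023). Threshold regression with nonparametric sample splitting. *Journal of Econometrics* **235,** 816–842.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics* **97,** 145–177.

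Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica* **63,** 207–212.

Li, J., Li, Y., Jin, B., and Kosorok, M. R. (2021). Multithreshold change plane model: Estimation theory and applications in subgroup identification. *Statistics in Medicine* **40,** 3440–3459.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *Conference on Learning Theory*.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Annals of Statistics* **27,** 1808–1829.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics* **34,** 2326–2366.

Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Inventiones Mathematicae* **152,** 37–55.

Mukherjee, D., Banerjee, M., and Ritov, Y. (2021). On robust learning in the canonical change point problem under heavy tailed errors in finite and growing dimensions. arXiv:2105.11591.

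Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

Rakhlin, A., Shamir, O., and Sridharan, K. (2012). Relax and randomize: From value to algorithms. *Advances in Neural Information Processing Systems* **25**.

Seo, M. H. and Linton, O. (2007). A smoothed least squares estimator for threshold regression models. *Journal of Econometrics* **141,** 704–735.

Syrgkanis, V., Luo, H., Krishnamurthy, A., and Schapire, R. E. (2016). Improved regret bounds for oracle-based adversarial contextual bandits. *Advances in Neural Information Processing Systems* **29**.

Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the American Mathematical Society* **108,** 363–369.

Zhang, C., Shen, J., and Awasthi, P. (2020). Efficient active learning of sparse halfspaces with arbitrary bounded noise. *Advances in Neural Information Processing Systems* **33**.
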